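# The decidability frontier of full execution-time opacity in timed automata with integer parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed system is fully execution-time opaque when its running time never tells an attacker whether a private location was visited. For parametric timed automata, the associated emptiness problem asks whether the set of parameter valuations with this property is empty. With one clock and integer-valued parameters, André, Arcile and Lefaucheux proved this problem decidable for one parameter and undecidable for sufficiently many. We prove that it is already undecidable for one clock and two parameters. With a single integer-valued parameter, we prove it decidable, with exact synthesis, for two parametric clocks and any number of non-parametric clocks, and undecidable for three parametric clocks. For integer-valued parameters, this settles the problem for every number of clocks and parameters, over both dense and discrete time. Over dense time, the two-parameter result also holds for rational- or real-valued parameters.

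## 1 Introduction

The time a program takes to answer may betray what it has computed. *Opacity* requires that observations of this kind do not reveal a designated secret. For timed automata (TAs) [AD94], opacity against an attacker who sees some actions together with their dates is undecidable [Cas09].

*Execution-time opacity* (ET-opacity) [ALMS22] considers an attacker who measures only the total duration of a run. A system is *fully* ET-opaque if the runs that visit a private location and the runs that avoid it have the same durations. It is *weakly* ET-opaque if every duration of the first kind is also one of the second kind. Both properties are decidable for TAs [ALLMS23].

Parametric timed automata (PTAs) [AHV93] leave some timing constants unspecified, and one would like to choose them so as to make the system opaque. This leads to the emptiness problems FOE and WOE, for full and weak ET-opacity respectively, and to the corresponding synthesis problems. A clock is *parametric* if it is compared with an expression containing a parameter. A *$(pc,npc,np)$-PTA* has at most $pc$ clocks that may be parametric, $npc$ further non-parametric clocks and $np$ parameters. A star lifts the corresponding bound.

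André, Arcile and Lefaucheux [AAL24] proved that FOE is decidable for $(1,0,1)$-PTAs, and undecidable for $(1,0,M)$-PTAs when $M$ is large enough. They left open the one-clock case with $2$ to $M-1$ parameters, and the one-parameter case with two or three clocks.

### 1.1 Contributions

We close all of these cases.

**Theorem 1.** *Let $pc\ge1$, $np\ge1$ and $npc\ge0$. For integer-valued parameters, over dense or discrete time, FOE is decidable for $(pc,npc,np)$-PTAs if and only if $np=1$ and $pc\le2$. The same holds for WOE.*

The theorem combines three results.

1. **FOE and WOE are undecidable for $(1,0,2)$-PTAs** (Theorem 2). The construction also shows that the equality problem for linear parametric semi-linear sets is undecidable with two parameters (Corollary 1).
2. **FOE and WOE are decidable for $(2,*,1)$-PTAs**, and the opaque valuations form a computable ultimately periodic set (Corollary 2). This follows from a description of all execution times in one-parametric Presburger arithmetic (Theorem 3).
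3. **FOE and WOE are undecidable for $(3,0,1)$-PTAs** (Theorem 4), by a short reduction from reachability.

### 1.2 Related works

The closest work is [AAL24]. It relates one-clock PTAs to the linear parametric semi-linear (LpSl) sets of Lefaucheux [Lef23], whose equality problem is decidable for one parameter and undecidable in general. We reuse its translation of such sets into PTAs and, like [Lef23], start from Hilbert's tenth problem. For two parameters, the undecidability result for FOE in [ALMS22] uses four clocks.

With integer-valued parameters, reachability emptiness is decidable for $(1,*,*)$-PTAs and undecidable for $(3,0,1)$-PTAs [BBLS15]. Tan and Wang recently proved it undecidable for $(2,0,2)$-PTAs [TW26]. They store a tuple of integers in two parameters by Gödel's remainder encoding, as we do, and verify it along a single run using both clocks. No such reduction to reachability is possible with one clock. We instead verify the tuple through inclusions between infinite sets of durations.

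Over discrete time, reachability emptiness for $(2,*,1)$-PTAs is decided by translation to parametric one-counter automata [BO17, GH21]. Our translation follows this idea, but must also retain the exact duration of each run. We then use linear path schemes, a standard tool for counter systems (see, e.g., [LS04]), and the results of [BGW17, MS25] on one-parametric Presburger arithmetic.

Section 2 gives the definitions. Section 3 treats two parameters, Section 4 treats one parameter, and Section 5 concludes. Appendix A states the published results we use, and Appendix B contains the full proofs.

## 2 Preliminaries

Time is either dense ($\mathbb R_{\ge0}$) or discrete ($\mathbb N$). Unless stated otherwise, results hold in both cases and parameters range over $\mathbb N$. Affine forms have integer coefficients. For sets of numbers or vectors, $X+Y$ is the set of pairwise sums and $X^*$ is the set of finite sums of elements of $X$, including $0$. We write $\langle g_1,\dots,g_r\rangle$ for $\{g_1,\dots,g_r\}^*$.

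### 2.1 Parametric timed automata

A *guard* is a conjunction of comparisons $x\bowtie f$, where $x$ is a clock, ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $f$ is an affine form in the parameters.

**Definition 1 (PTA).** A PTA has finitely many clocks, parameters, locations and edges. Each location carries a guard, called its invariant. Each edge joins two locations and carries a guard and a set of clocks to reset. There is an initial location $\ell_0$, a final location $\ell_f$ and a private location $\ell_{priv}\ne\ell_f$.

Under a parameter valuation $v$, a run starts in $\ell_0$ with all clocks at zero and alternates delays and edges. Delays increase all clocks equally. An edge can be taken when its guard holds, and sets its reset clocks to zero. Invariants must hold throughout. We omit action labels, which the attacker does not see.

### 2.2 Execution-time opacity problems

Consider the runs that end upon their first entry into $\ell_f$. Let $\mathit{Priv}(v)$ be the set of durations of those that visit $\ell_{priv}$, and $\mathit{Pub}(v)$ the set of durations of the others.

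**Definition 2 ([ALMS22, ALLMS23]).** Under $v$, the PTA is

- *fully ET-opaque* if $\mathit{Priv}(v)=\mathit{Pub}(v)$;
- *weakly ET-opaque* if $\mathit{Priv}(v)\subseteq\mathit{Pub}(v)$;
- *$\exists$-ET-opaque* if $\mathit{Priv}(v)\cap\mathit{Pub}(v)\ne\emptyset$.

> **Emptiness problems FOE, WOE and ∃OE.**
> Input: a PTA.
> Problem: is the set of valuations making it fully (respectively weakly, $\exists$-) ET-opaque empty?

The *synthesis* problems ask for these sets of valuations themselves.

## 3 Undecidability of FOE for $(1,0,2)$-PTAs

We first put Diophantine equations in a form suited to one clock (Section 3.1). We then identify a class of covering conditions that ET-opacity can express (Section 3.2), and use them to check the equations (Section 3.3).

### 3.1 Reciprocal systems

The only products we need to check are equal to one common number $q$.

**Definition 3 (Reciprocal system).** A reciprocal system has unknowns $q\ge1$ and $a_1,\dots,a_n$ in $\mathbb N$, with $n\ge2$, and constraints of three kinds:

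- the *range constraints* $a_i\le r_i$ for all $i$, where $r_1=r_n=0$ and $r_i=q$ otherwise;
- *sum equations* $a_h+a_i+\delta=a_k$, with $h<k<i$ and $\delta\in\{0,1\}$;
- *product equations* $ab=q$, each specified by a triple $(h,i,k)$, where $a=a_h$ and $b=a_k-a_h$.

The system comes with an integer $\kappa\ge1$ such that the range constraints and sum equations imply, for each product equation,
$$a\ge1,\qquad a_i=a+1,\qquad 2a\le b,\qquad \max_t a_t\le\kappa b. \tag{1}$$

**Proposition 1.** *From a polynomial equation with integer coefficients, one can compute a reciprocal system that is solvable if and only if the equation is solvable in $\mathbb N$.*

*Sketch of proof.* We follow the classical idea of obtaining multiplication from addition and inversion, as in Hua's identity. The equation $X^2=NY$ can be written
$$\frac1{N+X}+\frac1{N-X}=\frac2{N-Y}.$$
For large $N$ all denominators have comparable size, which allows the last condition of (1) to be met. See Appendix B.1. ∎

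### 3.2 From covering conditions to ET-opacity

A *block* is an expression $[f,f']+\langle g_1,\dots,g_r\rangle$ with $0\le r\le2$. Here $f,f'$ and the $g_i$ are affine forms in $p,q$, and the $g_i$ have natural coefficients. For integers $p,q\ge1$, a block denotes a set of integers. It is *thin* if $f$ and $f'$ are the same form.

A *test* is a triple $(A,B,C)$ of finite unions of blocks, where the blocks of $A$ and $C$ are thin. A list of tests $(A_j,B_j,C_j)_{1\le j\le K}$ is *satisfied* by $(p,q)$ if
$$A_j\subseteq C_j\cup B_1\cup\dots\cup B_K\qquad\text{for every }j. \tag{2}$$

**Proposition 2.** *From a list of tests, one can compute a $(1,0,2)$-PTA with parameters $p_1,p_2$ such that, for every valuation, the following are equivalent:*

1. *the PTA is fully ET-opaque;*
2. *the PTA is weakly ET-opaque;*
3. *$p=p_1+1$ and $q=p_2+1$ are integers satisfying (2).*

*Over dense time, this holds even for valuations in $\mathbb R_{\ge0}^2$.*

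*Sketch of proof.* Scale time by $K+1$, and place $A_j$ and $C_j$ in the residue class $j$ modulo $K+1$. See Appendix B.2. ∎

An interval of parametric length cannot be confined to a residue class in this way. This is why the sets $B_j$ are shared in (2). The main difficulty will be to prevent the shared blocks of one test from hiding the failure of another.

### 3.3 Encoding a reciprocal system in two parameters

Fix a reciprocal system. We list one test for each range constraint, then one for each sum equation, then two for each product equation. Let $K$ be the number of tests, and set
$$D=n!,\qquad c=2\kappa n^3D^2,\qquad H=4c,\qquad L=2KH.$$
Given integers $p,q\ge1$, define
$$m_i=2Lq+1+iD,\qquad a_i=p\bmod m_i\qquad(1\le i\le n).$$
Thus $2Lq<m_i\le3Lq$. The moduli are pairwise coprime: a prime dividing two of them divides their difference and hence $D$, whereas $m_i\equiv1\pmod D$.

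Test number $j$ has *origin* $o_j=jH(p+q)$. **All sets below are written relative to the origin of their test**, and are to be translated by it.

**Range test for $a_i\le r_i$.**
$$A=\{p\},\qquad B=[0,r_i]+\langle m_i\rangle,\qquad C=\emptyset .$$

**Sum test for $a_h+a_i+\delta=a_k$.** Put $\xi=k-h$, $\eta=i-k$, and
$$\alpha=\xi(i-h)D,\qquad\beta=\eta(i-h)D,\qquad\gamma=\xi\eta D.$$
The test is
$$\begin{aligned}
A&=\alpha(q-p)+\langle m_h\rangle,\\
B&=[-\alpha p,-1]\ \cup\ \bigl(-\beta p+([-cq,-1]\cup[1,cq])+\langle m_i\rangle\bigr),\\
C&=\bigl(\gamma(q+\delta-p)+\langle m_k\rangle\bigr)\ \cup\ \bigl(-nq+\langle m_h,m_h+1\rangle\bigr).
\end{aligned}$$
We call $[-\alpha p,-1]$ its *prefix*.

**Product tests for $(h,i,k)$.** Both tests have $A=m_h+\langle m_h\rangle$, $C=\emptyset$ and
$$\begin{aligned}
B={}&\bigl([Lq,p-Lq]+\langle p\rangle\bigr)\ \cup\ \bigl([3q,4q]+\langle m_k,p\rangle\bigr)\\
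&\cup\ \bigl(p+I+\langle m_i\rangle\bigr)\ \cup\ \bigl(J+\langle m_k\rangle\bigr).
\end{aligned}$$
We call the first block the *mask* and the second the *tail*. The two tests differ only in $I$ and $J$:

| Test | Condition checked | $I$ | $J$ |
|---|---|---|---|
| lower | $ab\ge q$ | $[-q,-2]$ | $[q,3q]$ |
| upper | $ab\le q$ | $[0,q]$ | $[0,q]$ |

**Proposition 3.** *Integers $p,q\ge1$ satisfy this list of tests if and only if $(q,\ p\bmod m_1,\dots,p\bmod m_n)$ solves the reciprocal system.*

*Sketch of proof.* A sum test covers all of $A$ except possibly one point, which is covered exactly when the equation holds. In a product test, the mask and tail leave only points $X(p-a)$ with $Xb<3q$. The lower test covers such a point when $X<a$ or $Xb\ge q$, and the upper test when $X>a$ or $Xb\le q$.

If a condition fails, the first test concerned has an uncovered point with small residues modulo all relevant $m_t$. The origins are far apart modulo these $m_t$, so no other test covers that point. See Appendix B.3. ∎

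**Example 1.** Take $q=24$ and $a=3$. For $b=8$, the alternatives of the lower test are $X<3$ and $X\ge3$, so nothing escapes. For $b=7$, the point with $X=3$ escapes the lower test. For $b=9$, it escapes the upper test.

**Theorem 2.** *FOE and WOE are undecidable for $(1,0,2)$-PTAs with integer-valued parameters, over dense or discrete time. Over dense time, they are also undecidable when the two parameters range over $\mathbb Q_{\ge0}$ or $\mathbb R_{\ge0}$.*

*Proof.* Let $(q,a_1,\dots,a_n)$ solve a reciprocal system. As $a_i\le q<m_i$, the Chinese remainder theorem gives $p\ge1$ with $p\bmod m_i=a_i$ for all $i$. By Proposition 3, the system is therefore solvable exactly when some $(p,q)$ satisfies its tests. Propositions 1 and 2 now reduce Hilbert's tenth problem (Lemma A) to the existence of an opaque valuation, in each of the stated settings. ∎

The LpSl equality problem [Lef23] asks whether two LpSl sets coincide for some valuation in $\mathbb N$. Finite unions of blocks whose forms have natural coefficients are one-dimensional LpSl sets. The integer durations in Proposition 2 have this shape (see Appendix B.2), so the discrete-time case gives the following.

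**Corollary 1.** *The LpSl equality problem is undecidable with two parameters, already in dimension one.*

## 4 Decidability and undecidability of FOE for one-parameter PTAs

In this section, $p\in\mathbb N$ is the only parameter. *One-parametric Presburger arithmetic* extends the first-order theory of $(\mathbb Z,0,1,+,\le)$ by the function $x\mapsto p\cdot x$, where $p$ is never quantified. We call a family of sets $(E_p)_{p\in\mathbb N}$ *definable* if one formula of this logic defines $E_p$ for every $p$.

### 4.1 From two parametric clocks to one counter

**Definition 4 (Counter automaton).** A counter automaton is a finite automaton with an initial state, a final state and a counter $z\in\{0,\dots,p\}$. A transition carries two ultimately periodic sets $S,S'\subseteq\mathbb N$, an effect $e\in\{-1,0,1\}$ and a weight in $\mathbb Z^2$. It changes $z$ to $z+e$, and is enabled when
$$z\in S,\qquad p-z\in S',\qquad 0\le z+e\le p.$$
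An accepting run leads from the initial to the final state, with counter $0$ at both ends. If its total weight is $(w_0,w_1)$, its *output* is $w_0+w_1p$. We call $p$ the *bound*.

**Proposition 4.** *Given a $(2,*,1)$-PTA, let $E$ be either $\mathit{Priv}$ or $\mathit{Pub}$. Then each $E(p)$ is a union of integers and of open intervals $(n,n+1)$ with $n\in\mathbb N$. Put*
$$E^0_p=\{n\in\mathbb N:n\in E(p)\},\qquad E^1_p=\{n\in\mathbb N:(n,n+1)\subseteq E(p)\}.$$
*One can compute integers $p_0>c_0\ge0$ and two counter automata whose output sets under the bound $p-c_0$ are $E^0_p$ and $E^1_p$, for every $p\ge p_0$. For each $p<p_0$, both sets are effectively ultimately periodic.*

*Sketch of proof.* We replace the parametric clocks by two countdown timers. Just after one timer is restarted, only the value of the other needs to be stored. The weights add up the times between consecutive restarts of the first timer. See Appendix B.4. ∎

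### 4.2 Solving FOE through one-parametric Presburger arithmetic

**Proposition 5.** *The family of output sets of a counter automaton is effectively definable.*

*Sketch of proof.* Reorder a run so that it is lexicographically least. Away from the counter values $0$ and $p$, it then follows one of finitely many linear path schemes. The weights of runs are thus obtained by union, sum and star from Presburger-definable sets. We eliminate the stars using only multiplication by $p$. See Appendix B.5. ∎

**Theorem 3.** *For a $(2,*,1)$-PTA with an integer-valued parameter, over dense or discrete time, the families $(E^0_p)$ and $(E^1_p)$ are effectively definable, for both $E=\mathit{Priv}$ and $E=\mathit{Pub}$.*

*Proof.* Apply Proposition 5 to the automata of Proposition 4 and substitute $p-c_0$ for the parameter. Treat the finitely many values $p<p_0$ by a case distinction in the formula. ∎

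**Corollary 2.** *For these PTAs, the sets of valuations giving full, weak and $\exists$-ET-opacity are ultimately periodic and computable. In particular, FOE, WOE and ∃OE are decidable.*

*Proof.* By Proposition 4, equality, inclusion and non-empty intersection of the two duration sets can be read from their sets $E^0_p$ and $E^1_p$. By Theorem 3, each property is expressed by a sentence with parameter $p$. Lemma C applies. ∎

### 4.3 Three parametric clocks

**Theorem 4.** *FOE and WOE are undecidable for $(3,0,1)$-PTAs with an integer-valued parameter, over dense or discrete time.*

*Sketch of proof.* With three clocks, a reachable location is reachable in time $O((p+1)^3)$. The same three clocks can produce a non-empty set of durations beyond this bound. We ask whether these durations can be matched by reaching the location and then waiting. See Appendix B.6. ∎

Theorem 1 follows from Theorem 2, Corollary 2 and Theorem 4.

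## 5 Conclusion and perspectives

Table 1 summarizes the classification. Undecidability carries over to all larger classes.

| $(pc,npc,np)$ | FOE in [AAL24] (dense time) | FOE and WOE here (dense or discrete time) |
|---|---|---|
| $(1,0,1)$ | decidable | decidable, exact synthesis (Corollary 2) |
| $(2,*,1)$ | open, already for $(2,0,1)$ | **decidable, exact synthesis** (Corollary 2) |
| $(3,0,1)$ | open | **undecidable** (Theorem 4) |
| $(1,0,2)$ | open | **undecidable** (Theorem 2) |

*Table 1: Full and weak ET-opacity with integer-valued parameters.*

Corollary 2 also answers questions of [AAL24] on $\exists$-ET-opacity: emptiness and synthesis for $(2,0,1)$-PTAs, and synthesis for $(1,*,1)$-PTAs over discrete time.

We have not determined the complexity of the decidable cases. Our arguments also do not decide FOE for one clock and a single rational-valued parameter.

## A Recalling known results

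**Lemma A ([Mat70]).** *It is undecidable whether a polynomial with integer coefficients has a zero in natural numbers.*

**Lemma B ([GS66]).** *A Presburger-definable subset of $\mathbb Z^d$ is effectively a finite union of linear sets $b+\langle g_1,\dots,g_r\rangle$.*

**Lemma C ([BGW17, MS25]).** *For a sentence $\varphi$ of one-parametric Presburger arithmetic, the set of $p\in\mathbb N$ for which $\varphi$ holds is ultimately periodic and computable.*

Ultimate periodicity is proved in [BGW17]. Whether a sentence holds for some $p$ is decidable by [MS25, Theorems 2 and 3]. The set can therefore be computed by enumerating ultimately periodic sets $S$ until no $p\ge0$ falsifies $\varphi\leftrightarrow p\in S$.

**Lemma D ([BBLS15, Theorem 1]).** *Over dense or discrete time, it is undecidable whether a target location of a $(3,0,1)$-PTA is reachable for some value of the parameter in $\mathbb N$.*

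## B Proof of results

### B.1 Proof of Proposition 1

All unknowns range over $\mathbb N$. Move negative terms to the other side, name intermediate results, and use $(y+z)^2=y^2+2yz+z^2$. This turns the equation into an equisolvable system of linear equations and squarings $y=w^2$.

**A common factor.** Add unknowns $t\ge1$ and $N$, with the equation $t^2=N\cdot1$. Replace each squaring $y=w^2$ by
$$x^2=Ny,\qquad (x+t)^2=N(y+2w+1),$$
where $x$ is fresh. Subtracting these equations gives $x=tw$, and then $y=w^2$. Conversely, a solution of the earlier system extends for every $t\ge1$, by setting $x=tw$. Every non-linear equation now reads $X^2=NY$, where $X,Y$ are affine forms with natural coefficients.

**Reciprocals.** Replace each equation $X^2=NY$ by the following, with six fresh unknowns:
$$u_1=N+X,\quad u_2=N-X,\quad u_3=N-Y,$$
$$u_1b_1=u_2b_2=u_3b_3=q,\qquad b_1+b_2=2b_3.$$
Since $q\ge1$, these imply $1/u_1+1/u_2=2/u_3$, and hence $X^2=NY$.

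For each product $ub=q$, add unknowns $u'=u+1$ and $u''=u+b$. Call the unknowns introduced so far, except $q$, *principal*. For each product $ub=q$, impose
$$1\le u,\qquad 2u\le b,\qquad z\le4b\quad\text{for every principal }z. \tag{3}$$

**Sum equations.** Write each linear constraint with natural coefficients on both sides, adding a slack unknown if it is an inequality. Evaluate and equate the two sides by additions $z+z'+\delta=z''$ with $\delta\in\{0,1\}$, using one unknown constrained to be zero. In every solution of these additions, each auxiliary unknown equals a fixed affine form in the principal ones. By (3), we can compute $\kappa$ such that all unknowns other than $q$ are at most $\kappa b$, for each product $ub=q$.

Give each unknown $z\ne q$ three copies $z^-,z^0,z^+$. Number the unknowns in the following order: $a_1$, all the $z^-$, all the $z^0$, all the $z^+$, and $a_n$. Tie the copies together by
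$$z^-+a_n=z^0,\qquad a_1+z^+=z^0.$$
Write an addition as $z^-+(z')^++\delta=(z'')^0$, and the zero constraint as $a_1+a_n=z^0$. All these are sum equations. Specify the product $ub=q$ by the indices of the middle copies of $u,u',u''$, and add the range constraints. Then (1) holds, and any solution of this reciprocal system yields a solution of the polynomial equation.

**Extending a solution.** Suppose that the polynomial equation is solvable. As $t$ grows, we have $N=t^2$, every $X$ is $O(t)$ and every $Y$ is constant. Choose $t$ so that all $X$ and $Y$, and also $\kappa$, are at most $N/2$. All factors $u$ then lie in $[N/2,3N/2]$.

Let $q$ be a positive common multiple of these factors, and put $b=q/u$. Any two of the numbers $b$ are within a factor $3$ of each other. Apart from the $b$ and the $u+b$, no principal unknown depends on $q$. Thus (3) holds for sufficiently large $q$. Finally, every unknown is at most $\kappa b\le ub=q$, so the range constraints hold. ∎

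### B.2 Proof of Proposition 2

Substitute $p=p_1+1$ and $q=p_2+1$. Translating every set by the same multiple of $p+q$ does not change (2). We may therefore assume that each interval endpoint is $p+q$ plus a form in $p_1,p_2$ with natural coefficients.

Let $M=K+1$. Let $B'$ be the union of the sets
$$[Mf,Mf'+K]+\langle Mg_1,\dots,Mg_r\rangle$$
over all blocks $[f,f']+\langle g_1,\dots,g_r\rangle$ of $B_1,\dots,B_K$. These new intervals are read in the time domain. Put
$$U=\{Mp,Mq\}\cup\bigcup_{j=1}^K(MA_j+j),\qquad V=\langle M\rangle\cup B'\cup\bigcup_{j=1}^K(MC_j+j).$$

Below $M(p+q)$, the set $V$ coincides with $\langle M\rangle$. Hence $Mp$ and $Mq$ both belong to $V$ exactly when $p$ and $q$ are integers. In that case, for an integer $e$ and $1\le j\le K$,
$$Me+j\in V\iff e\in C_j\cup B_1\cup\dots\cup B_K.$$
Thus $U\subseteq V$ is equivalent to item 3.

As in [AAL24], a block $[f,f']+\langle g_1,\dots,g_r\rangle$ is realized by one location and one clock $x$:

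- the incoming edge has guard $f\le x\le f'$ and resets $x$;
- for each $i$, a self-loop has guard $x=g_i$ and resets $x$;
- an edge to $\ell_f$ has guard $x=0$.

Attach such locations to $\ell_0$ for the blocks of $V$, and to $\ell_{priv}$ for the blocks of $U\cup V$. Add an edge from $\ell_0$ to $\ell_{priv}$ with guard $x=0$, and use no invariants. Then $\mathit{Pub}=V$ and $\mathit{Priv}=U\cup V$. Items 1 and 2 are therefore also equivalent to $U\subseteq V$. ∎

### B.3 Proof of Proposition 3

We first study each test alone, relative to its origin. A *witness* of a test $(A,B,C)$ is an element of $A\setminus(B\cup C)$.

#### Range tests

Since $r_i<m_i$, the point $p$ is a witness exactly when $a_i>r_i$. If all range constraints hold, then $m_1m_n$ divides the positive integer $p$, so
$$p>2Lq\,m_n. \tag{4}$$

#### Sum tests

**Claim 1.** *Assume the range constraints. A sum test has no witness if its equation holds. Otherwise it has a witness $e\in[0,p]$ such that*
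$$\text{for every }t,\quad e\equiv\varepsilon_t\pmod{m_t}\quad\text{for some }\varepsilon_t\text{ with }|\varepsilon_t|\le cq. \tag{5}$$

*Proof.* Note that $\alpha,\beta,\gamma\le n^2D$. The prefix covers the negative elements of $A$. The other elements are
$$e_Y=\alpha(q-a_h)+Ym_h\qquad(Y\in\mathbb N).$$
Put $\rho=\alpha(q-a_h)+nq$, so that $nq\le\rho\le2n^2Dq<m_h$. We have $e_Y+nq=Ym_h+\rho$ and
$$\langle m_h,m_h+1\rangle=\{Y'm_h+s:0\le s\le Y'\}.$$
Hence the second block of $C$ contains $e_Y$ exactly when $Y\ge\rho$.

Let $Y_0=\xi(q-a_h)+\eta a_i$. Then $0\le Y_0<nq\le\rho$. Since $m_h\equiv-(i-h)D\pmod{m_i}$,
$$e_Y+\beta p\equiv(i-h)D\,(Y_0-Y)\pmod{m_i}.$$
For $Y<\rho$, the right side has absolute value at most $nD\rho\le cq$, while the left side exceeds $cq$ by (4). For these $Y$, it follows that $e_Y\in B$ exactly when $Y\ne Y_0$.

Only $e=e_{Y_0}$ remains. Using $m_h\equiv-\xi D\pmod{m_k}$ and $\alpha-\xi^2D=\gamma$, we get
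$$e-\gamma(q+\delta-p)\equiv\gamma(a_k-a_h-a_i-\delta)\pmod{m_k}.$$
The left side is non-negative, and the right side has absolute value at most $3\gamma q<m_k$. So the first block of $C$ contains $e$ exactly when the sum equation holds.

Finally, $0\le e\le cq+nq\,m_h\le p$ by (4). Modulo $m_t$, we have $e\equiv\alpha(q-a_h)+(h-t)DY_0$, whose absolute value is at most $2n^2Dq\le cq$. ∎

#### Product tests

**Claim 2.** *Assume the range constraints and the sum equations. If $ab=q$, neither test of this product equation has a witness. If $ab<q$ (respectively $ab>q$), the lower (respectively upper) test has a witness $e=X(p-a)$ with $X\ge1$ and*
$$Xa\le q,\qquad Xa_t\le cq\quad\text{for every }t. \tag{6}$$
*This witness satisfies (5).*

*Proof.* Both (1) and (4) hold, and $0<a_k=a+b\le q$. For $X\ge1$ put $d_X=X(p-a)$. This is a positive multiple of $m_h$, so it lies in $A$. Expanding the right sides verifies
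$$d_X=p+(X-a-1)+(X-1)(p-a_i), \tag{7}$$
$$d_X=sp+(Xb-sa_k)+(X-s)(p-a_k)\qquad(0\le s\le X). \tag{8}$$
The last terms of (7) and (8) lie in $\langle m_i\rangle$ and $\langle m_k\rangle$, respectively.

*What the mask and tail leave.* Let $e\in A$ lie in neither of them. We show that $e=d_X$ for some $X\ge1$ with $Xb<3q$.

Let $S=\lfloor m_k/a_k\rfloor$. As $a_k\le q$, the intervals $sa_k+[3q,4q]$ for $0\le s\le S$ together contain at least $m_k$ consecutive integers. Since $p\equiv a_k\pmod{m_k}$, the tail contains every integer from $Sp+4q$ on. Thus $e<Sp+4q$.

As $e$ is outside the mask, $|e-Xp|<Lq$ for some $X\in\mathbb N$. We have $X\ge1$ because $e\ge m_h$, and $X\le S$ by (4). From $a_k\ge3a$ we obtain $Xa\le m_k/3\le Lq$. Therefore $|e-d_X|<2Lq<m_h$. Both numbers are multiples of $m_h$, so $e=d_X$.

If $Xb\ge3q$, take the largest $s$ with $Xb-sa_k\ge3q$. Then $0\le s<X$ and $Xb-sa_k\le4q$, so (8) puts $e$ in the tail, a contradiction. Hence $Xb<3q$.

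*The case $ab=q$.* It remains to cover $d_X$ for $1\le X<3a$. By (7), and by (8) with $s=0$, it suffices that $X-a-1\in I$ or $Xb\in J$.

- In the lower test, the first condition holds for $X<a$ and the second for $X\ge a$.
- In the upper test, the second holds for $X\le a$. The first holds for $X>a$, since $2a\le q$.

*The case $ab\ne q$.* If $ab<q$, take the lower test and $X=a$. If $ab>q$, take the upper test and $X=\lfloor q/b\rfloor+1$, so that $X\le a$ and $q<Xb\le2q$. In both cases,
$$X-a-1\in[-q,-1]\setminus I,\qquad Xb\in[0,2q]\setminus J.$$
The moduli exceed $5q$, so (7) and (8) exclude $d_X$ from the last two blocks of $B$.

The bound $Xb\le2q$ and (1) give (6). Since $d_X\equiv X(a_t-a)\pmod{m_t}$, we also get (5). As $d_X\equiv-Xa\pmod p$ and $Xa<Lq$, the point $d_X$ is outside the mask.

Suppose it belongs to the tail, with the generator $p$ used $s$ times. Then $s\le X$, and by (8) the number $Xb-sa_k$ is congruent modulo $m_k$ to an element of $[3q,4q]$. But this number lies in $[-Xa,Xb]\subseteq[-q,2q]$, which is impossible. ∎

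#### Combining the tests

If the reciprocal system is satisfied, no test has a witness, and (2) holds.

Otherwise, let $j$ be the first test whose arithmetic condition is false. By the order of the list, the assumptions of the relevant claim hold. Take the witness $e\ge0$ found above, and put $w=o_j+e$. Then $w\in A_j\setminus(B_j\cup C_j)$. We show that $w\notin B_{j'}$ for every $j'\ne j$, so that (2) fails.

Apart from prefixes, masks and tails, each block of $B_{j'}$ has the form
$$o_{j'}+\lambda p+R+\langle m_t\rangle,\qquad|\lambda|\le c,\quad R\subseteq[-cq,cq].$$
Call such a block a *band*. **A band misses $w$ whenever $a_t\le q$ and $e\equiv\varepsilon_t\pmod{m_t}$ with $|\varepsilon_t|\le cq$.** Indeed, membership would make $m_t$ divide
$$(j-j')H(a_t+q)+(\varepsilon_t-\lambda a_t-r)$$
for some $r\in R$. The first summand has absolute value between $Hq=4cq$ and $2KHq$. The second has absolute value at most $3cq$. Their sum is thus non-zero and smaller than $m_t$ in absolute value, a contradiction.

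*Case 1: $j$ is a range or sum test.* Then $w\le o_j+p$. For $j'>j$, every element of $B_{j'}$ is at least $o_{j'}-c(p+q)$, which exceeds $w$. Earlier tests contribute only prefixes and bands, and their prefixes lie below $o_j$.

If $j$ is a range test, an earlier band has a modulus $m_t$ whose range constraint holds, and $e=p\equiv a_t\pmod{m_t}$. If $j$ is a sum test, all range constraints and (5) hold. Either way, the earlier bands miss $w$.

*Case 2: $j$ is a product test.* All prefixes lie below $o_j$, and the bands of the other tests miss $w$ by (5). It remains to consider the mask and tail of another product test $j'$. Write $e=X(p-a)$ and $\nu=X+(j-j')H$, so that
$$w-o_{j'}=\nu p+\bigl((j-j')Hq-Xa\bigr).$$
By (6), the bracket has absolute value less than $Lq$. Hence $w$ is outside the mask of $j'$.

Suppose $w-o_{j'}\in sp+r+\langle m_t\rangle$, where $m_t$ is the modulus of the tail of $j'$, $s\in\mathbb N$ and $r\in[3q,4q]$. By (4), $s\le\nu$. Moreover, $m_t$ divides
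$$Z=(j-j')Hq+(\nu-s)a_t-(Xa+r),$$
and $0\le Xa+r\le5q$. There are two possibilities.

- If $j>j'$, then $0\le(\nu-s)a_t\le cq+KHq$, so $(H-5)q\le Z\le(2KH+c)q$.
- If $j<j'$, then $0\le(\nu-s)a_t\le Xa_t\le cq$, so $-(KH+5)q\le Z\le(c-H)q$.

In both, $0<|Z|<m_t$, a contradiction. So $w$ is outside the tail of $j'$ as well. ∎

### B.4 Proof of Proposition 4

As in [AAL24], we record in the locations whether $\ell_{priv}$ has been visited, accept only runs of the chosen kind, and stop on entering $\ell_f$.

**Unit intervals.** Over dense time, let $\phi$ be an increasing bijection of $\mathbb R$ with $\phi(0)=0$ and $\phi(t+1)=\phi(t)+1$. It preserves all comparisons between a difference of dates and an integer. Since $p$ is an integer, applying $\phi$ to the dates of a run gives another run. Any point of $(n,n+1)$ can be sent to any other by such a map. This proves the first assertion, which is trivial over discrete time.

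**Step 1: counting ticks.** Let $t$ be the elapsed time. Consider the region abstraction [AD94] without a maximal constant. It retains the location, the integer parts of the clocks and of $t$, and the *order type*: the ordering of their fractional parts, including which ones are zero. For every integer $p$, paths in this abstraction are exactly the abstractions of runs.

A *tick* occurs when $t$ reaches a positive integer. For a clock $x$, let $\hat x=\lfloor t\rfloor-\lfloor t-x\rfloor$ be the number of ticks since its last reset. Then
$$\lfloor x\rfloor=\begin{cases}\hat x&\text{if }\operatorname{frac}(x)\le\operatorname{frac}(t),\\ \hat x-1&\text{otherwise.}\end{cases}$$
There are finitely many order types. Their evolution under delays and resets does not depend on the integer parts, and determines when ticks occur.

The abstraction is therefore a finite automaton with counters $\hat x$. They all increase at each tick, can be reset, and are compared with thresholds $\alpha p+\gamma$. Counters of non-parametric clocks can be capped at a constant and stored in the control. At most two counters remain, and we add dummy ones if there are fewer.

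If we accept on entering $\ell_f$ with $\operatorname{frac}(t)=0$, the numbers of ticks on accepting runs form $E^0_p$. If we accept with $\operatorname{frac}(t)>0$, they form $E^1_p$. Over discrete time, we simply take $\hat x=x$, make each unit delay a tick, and have $E^1_p=\emptyset$.

For a fixed $p$, all counters can be capped. The two sets are then length sets of regular languages, and hence effectively ultimately periodic.

**Step 2: two timers.** Let $c_0$ bound all $|\gamma|$, and put $p'=p-c_0$. For $p>c_0$, each threshold is either negative, which makes its comparisons trivial, or equal to $\alpha p'+\gamma'$ with constants $\alpha\ge0$ and $\gamma'=\alpha c_0+\gamma\ge0$. Choose $p_0>c_0$ so that $p'$ exceeds all these $\gamma'$ when $p\ge p_0$. Every comparison is then determined by the quotient and remainder of $\hat x$ on division by $p'$, each capped at a constant. From now on, we write $p$ for $p'$.

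A *timer machine* is a finite automaton with two timers in $\{0,\dots,p\}$, both initially $p$. A transition may do nothing, test that a timer is zero, test that a timer is positive, *restart* a timer at $p$, or *tick*. A tick requires both timers to be positive and decrements both. The output of an accepting run is its number of ticks.

A timer machine simulates Step 1 by holding $p-(\hat x\bmod p)$ in a timer, and the capped quotient and remainder in its control. After each tick, it tests both timers, restarts those at zero and updates the capped values. A reset of $\hat x$ restarts its timer and clears its capped values.

We append a last transition that restarts timer 1 and enters a new, unique final state. The output is now the sum, over all restarts of timer 1, of the number of ticks since its previous restart or since the start of the run.

**Step 3: one counter.** We temporarily allow the counter automaton to *reflect* its counter, replacing $z$ by $p-z$. We write a weight $(w_0,w_1)$ as $w_0+w_1p$. Weights not mentioned are zero.

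Cut a run of the timer machine into *phases*, each ending with its only restart. At the start of a phase, the timer restarted last has value $p$. Call it *fresh*, taking timer 1 to be fresh initially. The counter holds the value $z$ of the other timer, and the control holds the machine state and the identity of the fresh timer. The automaton guesses which timer will be restarted at the end of the phase.

*(a) The fresh timer is restarted.* Simulate the phase step by step, decrementing the counter at each tick. The other timer is zero exactly when the counter is zero. The fresh timer is zero exactly when, in addition, the counter was $p$ at the start of the phase, which the control can remember. If the fresh timer is timer 1, give each tick weight $1$.

*(b) The other timer is restarted.* For states $s,s'$ and a set $Z$ of timers, consider the restart-free paths from $s$ to $s'$ in the control graph such that:

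- every test that is later followed by a tick is a positivity test;
- every other test agrees with $Z$ being the set of timers at zero.

Let $T(s,s',Z)$ be the set of their numbers of ticks. These paths form a regular language, so $T(s,s',Z)$ is effectively ultimately periodic.

The machine can go from $s$ to $s'$ with $\tau$ ticks and no restart exactly when $\tau\le z$ and $\tau\in T(s,s',Z)$. Here $Z$ contains the fresh timer if and only if $\tau=p$, and the other timer if and only if $\tau=z$.

The counter automaton decrements its counter from $z$ to a guessed value $\tau$. It can determine $Z$: the equality $\tau=z$ means that no decrement occurred, and $\tau=p$ can be tested by a guard. It checks $\tau\in T(s,s',Z)$ for a guessed $s'$, follows a transition from $s'$ restarting the other timer, and reflects the counter. The new value $p-\tau$ is that of the formerly fresh timer, as required.

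If the restarted timer is timer 1, it has run for $p-(z-\tau)$ ticks. We then charge weight $p$ once and weight $-1$ for each decrement.

In both cases, the possible phases are simulated exactly, and the total weight is the output of the timer machine.

To remove reflections, keep a bit saying whether the actual counter holds $z$ or $p-z$. A reflection flips the bit. In the second mode, negate effects and exchange $S$ with $S'$. Start in that mode with actual counter $0$. Once the simulation accepts, decrement the actual counter to $0$ at no cost. ∎

### B.5 Proof of Proposition 5

A *Presburger family* is the family of fibres $F_p=\{w:(p,w)\in F\}$ of a set $F\subseteq\mathbb N\times\mathbb Z^2$ definable in ordinary Presburger arithmetic. Let $W_p\subseteq\mathbb Z^2$ be the set of weights of accepting runs. Since outputs are the numbers $w_0+p\cdot w_1$, it suffices to prove the following two claims.

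**Claim 3.** *One can compute an expression for $W_p$, independent of $p$, built from Presburger families using $\cup$, $+$ and $^*$.*

*Proof.* Choose $\theta,\pi\ge1$ such that every set occurring in a guard is $\pi$-periodic from $\theta$ on. Store $z\bmod\pi$ in the states, and let $N$ be the resulting number of states.

Fix $p$. For counter values in $[\theta,p-\theta]$, the truth of a guard depends only on the state. Call a configuration *central* if its counter lies in $[\theta+N,p-\theta-N]$. A factor of a run is central if all its configurations are.

Order the transitions, and view runs as words of transitions. Given an accepting run, take the lexicographically least accepting run with the same multiset of transitions. It has the same weight, and satisfies:

> $(\dagger)$ If $\sigma$ is a simple cycle and $\sigma y\sigma$ is a central factor, then $y$ is a power of $\sigma$.

Indeed, $y$ starts and ends at the base state of $\sigma$. Replace the factor by $\sigma\sigma y$ or by $y\sigma\sigma$. Since $|\sigma|\le N$, each counter value of the new factor is within $N$ of a value of the old one, and so lies in $[\theta,p-\theta]$. All guards still hold and the endpoints are unchanged, so both replacements give accepting runs.

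If $\sigma y<y\sigma$, the first replacement is lexicographically smaller. If $y\sigma<\sigma y$, the second is. Hence $\sigma y=y\sigma$. Commuting words are powers of a common word, and $\sigma$ repeats no transition. This proves $(\dagger)$.

Decompose a central factor from left to right. Read until a state first repeats, take the resulting simple cycle as many times in succession as it occurs, and start again on the remainder. This gives
$$u_0\sigma_1^{k_1}u_1\cdots\sigma_r^{k_r}u_r,\qquad|u_i|<N,\quad k_i\ge1,$$
where the suffix after $\sigma_i^{k_i}$ does not begin with $\sigma_i$. If $\sigma_i=\sigma_j$ with $i<j$, then $(\dagger)$ would make that suffix begin with $\sigma_i$. The $\sigma_i$ are therefore distinct words, and $r$ is at most the number of simple cycles, counted as words.

Now cut the run at its non-central configurations, which include its two ends. Each piece is a single transition, or a central factor with one transition added at each end. It is thus an instance of a scheme $u_0\sigma_1^*u_1\cdots\sigma_r^*u_r$ with distinct simple cycles and $|u_i|\le N+1$. There are finitely many such schemes, and they do not depend on $p$.

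Every non-central configuration has a *name* $(s,d)$ or $(s,p-d)$, where $s$ is a state and $0\le d<\theta+N$. For two names, consider the pairs $(p,w)$ such that some instance of a scheme is a run of weight $w$ between the named configurations. This set is effectively Presburger-definable. Indeed, the weight is affine in the exponents $k_i$, and each intermediate counter value is affine in these exponents and an iteration index. Guards and bounds are checked by quantifying universally over that index.

Form a finite automaton whose states are the names and whose edges are labelled by these families. Its initial and final states are the names of the two end configurations of accepting runs. For every $p$, summing the labels along an accepting path gives only weights of accepting runs. By the decomposition above, all such weights arise. Kleene's theorem supplies the expression. ∎

**Claim 4.** *Every expression built from Presburger families using $\cup$, $+$ and $^*$ denotes an effectively definable family.*

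*Proof.* Presburger families are closed under union and sum. The classical identities for subsets of a commutative monoid,
$$(X\cup Y)^*=X^*+Y^*,\qquad (X+Y^*)^*=\{0\}\cup\bigl(X+(X\cup Y)^*\bigr),$$
together with distributivity, turn the expression into a finite union of terms $X_p+Y_p^*$ with $X$ and $Y$ Presburger families. It remains to define $Y_p^*$.

By Lemma B and the first identity, we may assume that
$$Y=(h_0,b)+\langle(h_1,g_1),\dots,(h_r,g_r)\rangle,$$
with $h_i\in\mathbb N$ and $b,g_i\in\mathbb Z^2$. Let $h\ge1$ be a common multiple of the non-zero numbers among $h_1,\dots,h_r$. For each such $h_i$, split $Y$ according to the coefficient of the $i$-th generator modulo $h/h_i$. Using the first identity again, we may assume $h_1,\dots,h_r\in\{0,h\}$.

For $k\ge1$, a vector $w$ is a sum of $k$ elements of $Y_p$ if and only if $p\ge h_0$, $p\equiv h_0\pmod h$, and there are $\lambda_1,\dots,\lambda_r\in\mathbb N$ with
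$$w=kb+\sum_i\lambda_ig_i,\qquad\sum_i\lambda_ih_i=k(p-h_0).$$
Necessity follows by adding the $k$ representations. For sufficiency, the generators with $h_i=h$ occur $k(p-h_0)/h$ times in total. Divide these occurrences into $k$ groups of equal size, and put the occurrences of the other generators in the first group. Adding the base to each group gives an element of $Y$ with first coordinate $p$.

The only non-linear term in this condition is $p\cdot k$. Quantifying existentially over $k\ge1$, and also allowing $w=0$, defines $Y_p^*$. ∎

### B.6 Proof of Theorem 4

Let $\mathcal B$ be a $(3,0,1)$-PTA with a target location. Under the valuation $p$, its constants are $O(p+1)$. Its region graph [AD94] therefore has at most $G(p+1)^3$ vertices, for a computable integer $G\ge1$. Each move to an immediate time successor can be realized by a delay of at most $1$. Following a simple path shows that the target, if reachable, is reachable within time $G(p+1)^3$. Over discrete time, the same bound follows by capping clock values above the largest constant.

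Add an edge from the target to a new location, where one may wait arbitrarily long before entering $\ell_f$. Let $R_p$ be the resulting set of execution times. If the target is unreachable, $R_p$ is empty. Otherwise it contains every time from $G(p+1)^3$ on.

Put $g=2G(p+1)$ and $(g_1,g_2,g_3)=(g-1,g,g+1)$. These numbers are pairwise coprime, and their product is at least $G(p+1)^3$. Build a second component with one location and the same clocks $x_1,x_2,x_3$. For each $i$, a self-loop tests $x_i=g_i$ and resets $x_i$. The edge to $\ell_f$ tests all three equalities. The execution times of this component form the set $F_p$ of positive multiples of $g_1g_2g_3$.

By branching at time zero, let public runs use the first component and private runs use either component. This gives a $(3,0,1)$-PTA with
$$\mathit{Pub}(p)=R_p,\qquad\mathit{Priv}(p)=R_p\cup F_p.$$
Full and weak ET-opacity are both equivalent to $F_p\subseteq R_p$. This inclusion holds exactly when the target of $\mathcal B$ is reachable under $p$. The theorem follows from Lemma D. ∎
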